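\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Two-step estimation under adaptive learning\\ with an unrestricted gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

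\begin{document}
\maketitle

\begin{abstract}
The limiting distribution of the two-step least-squares slope estimator in a regression with decreasing-gain learning is obtained for every gain parameter $\theta_0>0$ and every feedback coefficient $\beta_0\neq1$. Earlier results require $\theta_0>1$ and $\theta_0(1-\beta_0)>1/2$. To cover all gains, the initial belief is estimated along with the gain: if it is fixed arbitrarily, consistency is guaranteed if and only if $\theta_0\geq1/2$ or $\beta_0>0$. The joint nonlinear least-squares estimator, whose consistency had been left open, is shown to be asymptotically normal for gains above $1/2$ and $\beta_0\notin\{0,1\}$.
\end{abstract}

\section{Introduction}

Let the data be generated by
\begin{equation}\label{model}
y_t=\delta_0+\beta_0a_{t-1}+\eps_t,\qquad t=1,2,\dots,
\end{equation}
where the regressor is the forecast of an agent who learns adaptively. For a gain parameter $\theta>0$ and an initial value $\fa$, put
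\begin{equation}\label{rec}
a_t(\theta,\fa)=a_{t-1}(\theta,\fa)+\frac{\theta}{t}\big(y_t-a_{t-1}(\theta,\fa)\big),\qquad a_0(\theta,\fa)=\fa .
\end{equation}
The agent uses $a_t:=a_t(\theta_0,\fa_0)$. The econometrician knows neither $\theta_0$ nor $\fa_0$ and wishes to estimate $\lambda_0:=(\delta_0,\beta_0)^\Tr$. The distance between $a_t$ and the equilibrium $\alpha_0:=\delta_0/(1-\beta_0)$ is governed by
\[
c:=\theta_0(1-\beta_0).
\]
It is of order $t^{-1/2}$ if $c>1/2$ and of order $t^{-c}$ if $c<1/2$.

For a known gain, Christopeit and Massmann (2018) give the limiting distribution of ordinary least squares for $c>1/2$ and for $0<c<1/2$. Christopeit and Massmann (2019) study strong consistency, and Mayer (2022a) allows for stochastic regressors and slowly decreasing gains. The closest work is Mayer (2022b), who estimates $\theta_0$ from noisy observations of $a_t$. He proves that the gain estimator and the resulting two-step estimator of $\lambda_0$ are asymptotically normal at the rate $\log^{1/2}n$, provided that $c>1/2$ and that all candidate gains exceed one. He also shows that the joint estimator of $(\delta_0,\beta_0,\theta_0)$ violates the usual sufficient conditions for consistency, and leaves its behaviour open. Mayer and Massmann (2023) study gain estimation in the different setting of cohort panels.

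This note removes both parameter restrictions. The main result, Proposition \ref{p3}, gives the limiting distribution of the two-step slope estimator for all $\theta_0>0$ and $\beta_0\neq1$. In every case the rate is the one obtained with known $a_t$, and one standard error serves throughout. Proposition \ref{p1} determines exactly when the initial value may be ignored, Proposition \ref{p2} treats the distribution of the gain estimator, and Proposition \ref{p4} answers the question on joint estimation.

The proofs do not pass through a limit of the scaled criterion function, whose order of magnitude now varies with the candidate gain. They rest instead on a Hardy-type inequality that compares different gains path by path. All proofs are in the appendix.

\section{Asymptotic Analysis}

\subsection{Nonlinear Least-Squares Estimation of $\theta_0$}

As in Mayer (2022b), the sample consists of $y_t$ and of the survey measurements
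\[
z_t=a_{t-1}+u_t,\qquad t=1,\dots,n .
\]
With $\Theta:=[\underline\theta,\bar\theta]$ and $Q_n(\theta,\fa):=\sum_{t=1}^n(z_t-a_{t-1}(\theta,\fa))^2$, consider measurable selections
\[
(\hat\theta,\hat\fa)\in\argmin_{\Theta\times\R}Q_n(\theta,\fa),\qquad
\tilde\theta\in\argmin_{\Theta}Q_n(\theta,\tilde\fa),
\]
where $\tilde\fa$ is an arbitrary constant. The second estimator is Mayer's. The first also needs only a one-dimensional search, since \eqref{rec} is affine in $\fa$. Estimating initial beliefs is familiar from applied work; see Berardi and Galimberti (2017).

\begin{assumption}\label{aA}
$0<\underline\theta<\theta_0<\bar\theta<\infty$ and $\beta_0\neq1$.
\end{assumption}

\begin{assumption}\label{aB}
(a) $\E\fa_0^2<\infty$. With $\F_t:=\sigma(\fa_0,\eps_1,\dots,\eps_t)$, one has $\E[\eps_t|\F_{t-1}]=0$ and $\E[\eps_t^2|\F_{t-1}]=\sigma_\eps^2$ for a constant $\sigma_\eps^2>0$, and $\{\eps_t^2\}$ is uniformly integrable.

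(b) $\{u_t\}$ has the same three properties in its own filtration, with variance $\sigma_u^2$, and is independent of $\F_\infty$.
\end{assumption}

\begin{remark}
Neither stationarity nor fourth moments are required. Independence of the two errors is also assumed for the two-step estimator in Mayer (2022b, Proposition 3), though not for his first-step results.
\end{remark}

The natural normalisation is $A_n:=(\sum_{t=1}^n(a_{t-1}-\bar a)^2)^{1/2}$, where $\bar a$ is the mean of $a_0,\dots,a_{n-1}$. Let $T_n:=\sum_{t=1}^n(a_{t-1}-\bar a)\eps_t/(\sigma_\eps A_n)$. Lemma \ref{l3} shows that $(A_n/r_n,T_n)\dto(A,T)$ with $A>0$ a.s., where
\[
\begin{array}{c|ccc}
 & r_n & A & T\\ \hline
c>1/2 & \log^{1/2}n & \theta_0\sigma_\eps(2c-1)^{-1/2} & \mathsf N(0,1)\\[2pt]
c=1/2 & \log n & \theta_0\sigma_\eps(\int_0^1W^2)^{1/2} & \int_0^1W\,dW/(\int_0^1W^2)^{1/2}\\[2pt]
c<1/2 & n^{1/2-c} & |c\,\xi|(1-c)^{-1}(1-2c)^{-1/2} & \mathsf N(0,1),\text{ independent of }\xi.
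\end{array}
\]
Here $W$ is a standard Brownian motion and $\xi:=\lim t^c(a_t-\alpha_0)$. Below, $Z$ is standard normal and independent of $(A,T)$.

\subsubsection{Weak Consistency}

The starting point is the deterministic inequality
\begin{equation}\label{key}
A_n^2(\theta-\theta_0)^2\leq C\sum_{t=1}^n(a_{t-1}(\theta,\fa)-a_{t-1})^2,\qquad(\theta,\fa)\in\Theta\times\R,
\end{equation}
in which $C$ depends on $\bar\theta$ only. Thus the variation in $a_t$ that identifies $\beta_0$ also identifies the gain.

\begin{proposition}\label{p1}
Let Assumptions \ref{aA} and \ref{aB} hold.
\begin{enumerate}
\item[a)] For all $n\geq3$ and a constant $C$ depending on $\bar\theta$ only,
\[
A_n^2\,\E[(\hat\theta-\theta_0)^2\mid\F_\infty]\leq C\sigma_u^2(1+\log\log n).
\]
In particular, $\hat\theta\pto\theta_0$.
\item[b)] If $\theta_0\geq1/2$ or $\beta_0>0$, then $\tilde\theta\pto\theta_0$.
\item[c)] Let $\theta_0<1/2$. If $\beta_0<0$, then $\tilde\theta$ is inconsistent whenever $\Pr(\fa_0\neq\tilde\fa)>0$. If $\beta_0=0$, it is inconsistent when the $\eps_t$ are i.i.d.\ normal and $\fa_0$ is a constant different from $\tilde\fa$.
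\end{enumerate}
\end{proposition}

\begin{remark}
The bound in a) does not use \eqref{model}. It holds, conditionally on $\fa_0$ and $\{y_t\}$, whenever these are independent of $\{u_t\}$.
\end{remark}

\subsubsection{Limiting Normality}

Put $\theta_*:=\max\{\theta_0,1-\theta_0\}$ and $\chi:=2\theta_*c-\theta_*-c+1$. Note that $\chi\geq1/2$ if $c\geq1/2$.

\begin{proposition}\label{p2}
Under Assumptions \ref{aA} and \ref{aB}, $\big(A_n/r_n,\,A_n(\hat\theta-\theta_0)\big)\dto(A,\sigma_u\omega^{1/2}Z)$, where
\[
\omega:=\begin{cases}
\theta_0^2(2\theta_*-1)(\theta_*+c-1)/\chi,& c>1/2,\\
\theta_0^2(\theta_*-c)^2/(1-c)^2,& c\leq1/2.
\end{cases}
\]
If $\theta_0>1/2$, the same holds for $\tilde\theta$.
\end{proposition}

\begin{remark}
For $\underline\theta>1$ and $c>1/2$ this is the limit in Mayer (2022b, Proposition 2). One has $\omega=0$ exactly when $\theta_0=1/2\leq c$, and then $\hat\theta$ converges faster than $r_n$. As intuition only, the model resembles a continuous-time ARMA(1,1) process on the time scale $\log t$. Its autoregressive part is explosive for $c<1/2$, and its moving-average part is noninvertible for $\theta_0<1/2$. Passing from $\theta_0$ to $\theta_*$ reflects the moving-average root.
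\end{remark}

\subsection{Two-Step Estimation of $\lambda_0$}

Let $\hat\ba\in\R^n$ have entries $a_{t-1}(\hat\theta,\hat\fa)$. Regress $y_t$ on a constant and $\hat\ba$ to get $\hat\lambda=(\hat\delta,\hat\beta)^\Tr$ and the residual vector $\hat\eps$. Let $M$ be the demeaning matrix, and let $\hat P$ be the orthogonal projection on the span of the two derivatives of $(a_{t-1}(\theta,\fa))_{t\leq n}$ at $(\hat\theta,\hat\fa)$. With $\hat\sigma_\eps^2:=\|\hat\eps\|^2/n$ and $\hat\sigma_u^2:=Q_n(\hat\theta,\hat\fa)/n$, define
\[
\mathrm{se}^2:=\frac{\hat\sigma_\eps^2\|M\hat\ba\|^2+\hat\sigma_u^2\|\hat P(\hat\eps-\hat\beta M\hat\ba)\|^2}{\|M\hat\ba\|^4}.
\]
The contribution of the first step is measured by
\[
b:=\begin{cases}
\dfrac{\beta_0^2(2\theta_0-1)(c-1)^2}{(\theta_0+c-1)\chi},& c>1/2,\ \theta_0\geq1/2,\\[12pt]
\dfrac{(1-2\theta_0)\,(c(2-\beta_0)-1)^2}{(c-\theta_0)\chi},& c>1/2,\ \theta_0<1/2,\\[12pt]
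\beta_0^2\Big(1-\dfrac{(1-2c)\theta_0^2}{(1-c)^2\theta_*^2}\Big),& c\leq1/2.
\end{cases}
\]

\begin{proposition}\label{p3}
Let Assumptions \ref{aA} and \ref{aB} hold, and set $S:=\sigma_\eps T+\sigma_ub^{1/2}Z$.
\begin{enumerate}
\item[a)] $\big(A_n/r_n,\,A_n(\hat\beta-\beta_0)\big)\dto(A,S)$ and $\hat\delta-\delta_0=-\alpha_0(\hat\beta-\beta_0)+O_p(\sqrt{\log\log n/n})$. In particular, if $\beta_0<1$,
\[
r_n(\hat\lambda-\lambda_0)\dto(-\alpha_0,1)^\Tr S/A .
\]
\item[b)] $(\hat\beta-\beta_0)/\mathrm{se}\dto S/(\sigma_\eps^2+b\sigma_u^2)^{1/2}$, which is standard normal whenever $c\neq1/2$.
\end{enumerate}
If $\theta_0>1/2$, both parts remain true with $(\tilde\theta,\tilde\fa)$ in place of $(\hat\theta,\hat\fa)$.
\end{proposition}

\begin{remark}
In the first case of its definition, $b\sigma_u^2/\sigma_\eps^2$ is the factor $B(\theta_0,\beta_0)$ of Mayer (2022b, Proposition 3). The standard error is a generated-regressor correction in the sense of Pagan (1984) and Murphy and Topel (1985). It retains the term $\hat P\hat\eps$, which is normally negligible. That term matters when $\theta_0<1/2<c$, because estimating the initial value then makes the relevant derivative of the regressor depend on future errors.
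\end{remark}

\begin{remark}
The same three orders of magnitude of the information, and the functional $\int_0^1W^2$, occur in Bercu and Laulin (2021) for the elephant random walk. At $c=1/2$, $T$ has the Dickey--Fuller distribution without an intercept, although an intercept is fitted.
\end{remark}

\subsection{Joint Estimation}

Without survey data, $\gamma_0:=(\delta_0,\beta_0,\theta_0)^\Tr$ can be estimated by
\[
\check\gamma=(\check\delta,\check\beta,\check\theta)^\Tr\in\argmin_{\gamma\in\mathcal G}\sum_{t=1}^n\big(y_t-\delta-\beta a_{t-1}(\theta,\tilde\fa)\big)^2 .
\]
Mayer (2022b, Section 2.3) observes that the conditions of Jennrich (1969) and Lai (1994) fail for this criterion. The difficulty disappears after a change of coordinates in which each parameter has its own rate. Put $c_+:=\max\{c,1/2\}$ and $\tau:=\theta_0+c_+-1$.

\begin{proposition}\label{p4}
Let Assumption \ref{aB}(a) hold and $\beta_0\notin\{0,1\}$. Let $\mathcal G\subset\R^2\times(1/2,\infty)$ be compact with $\gamma_0$ in its interior. Then
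\[
\log^{1/2}n\,(\check\gamma-\gamma_0)\dto(-\alpha_0Z_3,Z_3,Z_1)^\Tr,\qquad Z_3:=((1-\beta_0)Z_1-Z_2)/\theta_0,
\]
where $(Z_1,Z_2)$ is centred normal with covariance matrix
\[
\frac{\tau}{(\theta_0-c_+)^2}
\begin{bmatrix}(2\theta_0-1)\tau&(2\theta_0-1)(2c_+-1)\\(2\theta_0-1)(2c_+-1)&(2c_+-1)\tau\end{bmatrix}.
\]
Moreover, $\check\theta(1-\check\beta)=c+O_p(1/r_n)$ and $\check\delta/(1-\check\beta)=\alpha_0+O_p(n^{-1/2})$.
\end{proposition}

\begin{remark}
For $c>1/2$ the limit agrees with the one Mayer (2022b) reports for a different estimator, which plugs in a preliminary estimate of $\alpha_0$. For $c\leq1/2$, $Z_2=0$ and $Z_1$ has variance $2\theta_0-1$. The value $\beta_0=0$ must be excluded, because the law of $\{y_t\}$ then does not depend on $\theta_0$.
\end{remark}

\section{Conclusion}

Once the initial value is estimated, the two-step slope estimator attains the known-gain rate for every $\theta_0>0$ and $\beta_0\neq1$. The limits are pointwise in the parameters. Three questions are not settled here: the exact rate and law of $\hat\theta$ itself when $\theta_0=1/2<c$, joint estimation for gains not exceeding $1/2$, and learning with stochastic regressors.

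\appendix
\numberwithin{equation}{section}

\section{Preliminaries}

\noindent\textbf{Notational conventions.} Put $\ell:=\log n$, $\kappa(s):=\min\{\ell,|s-1/2|^{-1}\}$ and $x_t:=a_t-\alpha_0$. The vectors $\ba,\ba(\theta,\fa),\bx\in\R^n$ have $t$-th entries $a_{t-1},a_{t-1}(\theta,\fa),x_{t-1}$. The vectors $y,\eps,u$ have $t$-th entries $y_t,\eps_t,u_t$, and $e:=y-\ba$. A bar denotes the mean of the entries. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Stochastic orders of vectors refer to their norms. ``W.p.a.1'' means with probability approaching one. The case $\theta_0=1/2<c$ is called the \emph{boundary case}, and all other cases are \emph{regular}.

\medskip\noindent\textbf{The difference operator.} For $v\in\R^n$ let
\[
(L_sv)_t:=t(v_{t+1}-v_t)+sv_t,\qquad1\leq t<n .
\]
An equation $L_sv=f$ always refers to these $n-1$ coordinates. The kernel of $L_s$ is spanned by $\phi(s):=(\Phi_0(s),\dots,\Phi_{n-1}(s))^\Tr$, where $\Phi_t(s):=\prod_{i=1}^t(1-s/i)$. Let $\Pi_s$ be the orthogonal projection on $\phi(s)^\perp$. The solution of $L_sv=f$ with $v_1=0$ is $R_sf$, where $R_s$ is strictly lower triangular with
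\begin{equation}\label{R}
(R_s)_{tj}=\frac1j\prod_{i=j+1}^{t-1}\Big(1-\frac si\Big)=j^{s-1}t^{-s}(1+O(1/j)),\qquad j<t .
\end{equation}
The estimate is uniform for $s$ in compact sets, since $\log(1-s/i)=-s/i+O(i^{-2})$ for large $i$. Likewise $|\Phi_{t-1}(s)|\leq Ct^{-s}$. On compact subsets of $(-\infty,1)$ all factors are positive, lower bounds of the same orders hold, and $\Phi_t(s)\sim t^{-s}/\Gamma(1-s)$.

For $s\geq1/2$ put $G_s:=R_s$. For $s<1/2$, solve backwards instead:
\[
(G_s)_{tj}:=-\frac{\Phi_{t-1}(s)}{j\,\Phi_j(s)}\quad\text{for }t\leq j<n,\qquad(G_s)_{tj}:=0\quad\text{otherwise}.
\]
In both cases $G_sf-R_sf$ is a multiple of $\phi(s)$, so $L_sG_sf=f$. If $L_\theta v=f$, then $L_sv=f+(s-\theta)v$. Hence
\begin{equation}\label{res}
\Pi_sv=\Pi_sG_sf+(s-\theta)\Pi_sG_sv,\qquad v=v_1\phi(s)+R_sf+(s-\theta)R_sv .
\end{equation}
Define
\[
H_s:=G_s\eps,\qquad k(s):=\Pi_sG_se,\qquad V(s):=\mathrm{span}\{\phi(s),k(s)\}=\{v:L_sv\in\R e\},
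\]
and let $P(s)$ be the orthogonal projection on $V(s)$. The symbols $\phi,k,P,\Pi,G,R,\kappa$ without an argument refer to $s=\theta_0$.

\medskip\noindent\textbf{Working formulas.} Recursion \eqref{rec} reads $L_\theta\ba(\theta,\fa)=\theta y$. Therefore $d=d(\theta,\fa):=\ba(\theta,\fa)-\ba$ is characterised by the first two equations in
\begin{equation}\label{d}
L_\theta d=(\theta-\theta_0)e,\qquad d_1=\fa-\fa_0,\qquad\Pi_\theta d=(\theta-\theta_0)k(\theta).
\end{equation}
In particular $d\in V(\theta)$, and $Q_n(\theta,\fa)=\|u-d\|^2$. Write $\hat d:=d(\hat\theta,\hat\fa)$, $\tilde d:=d(\tilde\theta,\tilde\fa)$ and $\Delta:=\tilde\fa-\fa_0$. Since $L_0\ba=\theta_0e$ and $\Pi_0=M$, one has $A_n=\theta_0\|k(0)\|$.

Model \eqref{model} gives $e=\eps-(1-\beta_0)\bx$ and $L_c\bx=\theta_0\eps$. Thus
\begin{equation}\label{x}
\bx=x_0\phi(c)+\theta_0R_c\eps,\qquad\E x_{t-1}^2\leq Ct^{-2c}\sum_{j\leq t}j^{2c-2}.
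\end{equation}
For $c<1$ this can be written $x_t=\Phi_t(c)N_t$ with the martingale $N_t:=x_0+\theta_0\sum_{j\leq t}\eps_j/(j\Phi_j(c))$. From $L_s\bx=\theta_0\eps+(s-c)\bx$ one gets
\begin{equation}\label{k}
L_s[sH_s-(1-\beta_0)\bx]=(s-c)e,\qquad(s-c)k(s)=\Pi_s[sH_s-(1-\beta_0)\bx].
\end{equation}
Let $m_t:=t^{-1}\sum_{j\leq t}(\eps_j-\bar\eps)$, so that $m_n=0$. Summation by parts gives the first identity in
\begin{equation}\label{parts}
\ip{v}{M\eps}=-\ip{L_0v}{m}\quad(v\in\R^n),\qquad g:=\theta_0m-\beta_0M\ba .
\end{equation}

\medskip\noindent\textbf{Results used.} Consider a square-integrable martingale difference array with a filtration not depending on $n$, and suppose it satisfies the Lindeberg condition. If the sum of its conditional variances converges in probability to a constant, the row sum is asymptotically centred normal with that variance, and asymptotically independent of any fixed random variable (Hall and Heyde 1980, Corollary 3.1). If the conditional variances summed up to nonrandom, nondecreasing, right-continuous times $t_n(r)$ converge to $r$ for each $r\in[0,1]$, the partial sums converge weakly to Brownian motion (Helland 1982, Theorem 3.2).

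For nonrandom weights with bounded norm and vanishing maximum, the Lindeberg condition follows from uniform integrability. Conditioning on $\F_\infty$ and passing to subsequences therefore gives:
\begin{itemize}
\item[(CLT)] If $w\in\R^n$ is $\F_\infty$-measurable, $\|w\|^2\pto q$ for a constant $q$, and $\max_t|w_t|\pto0$, then the conditional law of $\ip wu$ given $\F_\infty$ tends to $\mathsf N(0,q\sigma_u^2)$ in probability.
\end{itemize}
Finally, for distinct $s_0,\dots,s_p<1/2$, M\"untz's formula in $L^2(0,1)$ (Borwein and Erd\'elyi 1995, Section 4.2) states that
\begin{equation}\label{muntz}
\mathrm{dist}\big(r^{-s_0},\mathrm{span}\{r^{-s_1},\dots,r^{-s_p}\}\big)=(1-2s_0)^{-1/2}\prod_{i=1}^p\frac{|s_0-s_i|}{1-s_0-s_i}.
\end{equation}
Limits in $L^2(0,1)$ refer to the isometry that maps $v\in\R^n$ to $r\mapsto\sqrt n\,v_{\lceil nr\rceil}$.

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{p1}}

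\underline{Part a).} By \eqref{d} and Lemma \ref{l1}(ii), $A_n|\theta-\theta_0|\leq C\|d(\theta,\fa)\|$, which is \eqref{key}.

Put $U:=\sup_\Theta\|P(\theta)u\|$. In the spirit of Davies (1977), bound the supremum by the total variation:
\[
U^2\leq\|Pu\|^2+2\int_\Theta\|P(\theta)u\|\,\|P'(\theta)u\|\,d\theta .
\]
As $\E[uu^\Tr|\F_\infty]=\sigma_u^2I$, the Cauchy--Schwarz inequality and Lemma \ref{l1}(iii) give
\[
\E[U^2|\F_\infty]\leq2\sigma_u^2+C\sigma_u^2\int_\Theta\kappa(\theta)\,d\theta\leq C\sigma_u^2(1+\log\ell).
\]
Every $d=d(\theta,\fa)$ satisfies $|\ip du|\leq U\|d\|$. So if $d,d'$ are two such vectors with $\|u-d\|\leq\|u-d'\|$, then $(\|d\|-U)^2\leq(\|d'\|+U)^2$. Consequently
\begin{equation}\label{basic}
\|\hat d\|\leq2U=O_p(\sqrt{\log\ell}),\qquad\|\tilde d\|\leq\inf_{s\in\Theta}\|d(s,\tilde\fa)\|+2U .
\end{equation}
Part a) follows from \eqref{key}, \eqref{basic} and Lemma \ref{l3}.

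\medskip\noindent\underline{Part b).} It suffices to show that the infimum in \eqref{basic} is $o_p(r_n)$. One has $d(\theta_0,\tilde\fa)=\Delta\phi$. Moreover $\|\phi\|=o(r_n)$ if $\theta_0>1/2$, if $c<\theta_0\leq1/2$, and if $c=\theta_0=1/2$. Only the boundary case remains. There, take $h=\ell^{-1/3}$ and $s=1/2+h$. By \eqref{d} and \eqref{k},
\[
d(s,\tilde\fa)=\Delta\phi(s)+\frac{h}{s-c}\big[sH_s-(1-\beta_0)(\bx-x_0\phi(s))\big].
\]
This is $O_p(\ell^{1/3})$, because $\|\phi(s)\|^2\leq C/h$, $H_s=O_p(\ell^{2/3})$ and $\bx=O_p(\ell^{1/2})$.

\medskip\noindent\underline{Part c).} It suffices to find a constant $\rho>0$ with $\theta_0\pm\rho\in\Theta$, and an event $B$ of positive probability, such that
\begin{equation}\label{gap}
\inf_{|\theta-\theta_0|\leq\rho/2}\|d(\theta,\tilde\fa)\|-\|d(\theta_0+\rho,\tilde\fa)\|
\end{equation}
grows on $B$ at least like a positive power of $n$. Indeed, \eqref{basic} then implies that $\Pr(B\cap\{|\tilde\theta-\theta_0|\leq\rho/2\})\to0$.

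For $\theta\leq s<1/2$, the ratio $\Phi_j(s)/\Phi_j(\theta)$ lies in $(0,1]$ and is nonincreasing in $j$. Abel's inequality thus gives, for any sequence $f$,
\begin{equation}\label{abel}
\sup_{t\geq J}\Big|\sum_{j=J}^t\frac{f_j}{j\Phi_j(\theta)}\Big|\leq\sup_{t\geq J}\Big|\sum_{j=J}^t\frac{f_j}{j\Phi_j(s)}\Big| .
\end{equation}

Let $\beta_0<0$, and fix $s$ with $\theta_0<s<\min\{c,1/2,\bar\theta\}$. The series $\sum e_j/(j\Phi_j(s))$ converges a.s., since $\sum j^{2s-2}<\infty$ and, by \eqref{x}, $\sum j^{s-1}\E|x_{j-1}|<\infty$. Let $K$ be the supremum of its absolute partial sums. For small $\rho<s-\theta_0$, the event $B:=\{2\rho K<|\Delta|\}$ has positive probability. Now
\[
d(\theta,\tilde\fa)_{t+1}=\Phi_t(\theta)\Big[\Delta+(\theta-\theta_0)\sum_{j\leq t}\frac{e_j}{j\Phi_j(\theta)}\Big].
\]
On $B$, by \eqref{abel}, the modulus of the bracket lies between $|\Delta|/2$ and $3|\Delta|/2$ whenever $|\theta-\theta_0|\leq\rho$. So \eqref{gap} is at least $\frac12|\Delta|\,(\|\phi(\theta_0+\rho/2)\|-3\|\phi(\theta_0+\rho)\|)$, which is of order $n^{1/2-\theta_0-\rho/2}$.

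Let $\beta_0=0$, and fix $s$ with $\theta_0<s<\min\{1/2,\bar\theta\}$. Here
\[
a_t(\theta,\tilde\fa)-\alpha_0=\Phi_t(\theta)F_t(\theta),\qquad F_t(\theta):=\tilde\fa-\alpha_0+\theta\sum_{j\leq t}\frac{\eps_j}{j\Phi_j(\theta)} .
\]
By \eqref{abel}, $F_t$ converges a.s.\ uniformly on $[\underline\theta,s]$ to a continuous $F_\infty$, and $F_\infty(\theta_0)=N_\infty+\Delta$. As $N_\infty$ is nondegenerate normal, $N_\infty(N_\infty+\Delta)<0$ with positive probability. Hence, for small $\rho$, so does the event $B$ that $N_\infty F_\infty(\theta)<0$ for all $|\theta-\theta_0|\leq\rho$. On $B$, for large $n$, some random $\eta>0$ and all $|\theta-\theta_0|\leq\rho/2$,
\[
\|d(\theta,\tilde\fa)\|\geq-\frac{\ip{d(\theta,\tilde\fa)}{\bx}}{\|\bx\|}
=\|\bx\|-\frac{\sum_{t<n}\Phi_t(\theta)\Phi_t(\theta_0)F_t(\theta)N_t}{\|\bx\|}
\geq\|\bx\|+\eta n^{1/2-\theta_0-\rho/2}.
\]
On the other hand, $\|d(\theta_0+\rho,\tilde\fa)\|\leq\|\bx\|+O(n^{1/2-\theta_0-\rho})$. \qed

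\subsection{Proof of Proposition \ref{p2}}

The boundary case is in Lemma \ref{l5}, so consider a regular case. Put $\theta^\circ:=\theta_0+\ip ku/\|k\|^2$. Then $\theta^\circ-\theta_0=O_p(1/\|k\|)$, $Pu=O_p(1)$, $\Pi Pu=(\theta^\circ-\theta_0)k$ and $L_{\theta_0}Pu=(\theta^\circ-\theta_0)e$.

\medskip\noindent\underline{Expansion of the criterion.} Let $d=d(\theta,\fa)$ be evaluated at any random point with $d=O_p(\sqrt{\log\ell})$. By \eqref{res}, \eqref{d} and Lemmas \ref{l1}(i) and \ref{l4}(i),
\begin{equation}\label{lin}
\Pi d=(\theta-\theta_0)(k-\Pi Gd)=(\theta-\theta_0)(k+o_p(\|k\|)).
\end{equation}
Hence $|\theta-\theta_0|\leq\eta:=(\log\ell)/\|k\|$ w.p.a.1. In a fixed neighbourhood of $\theta_0$ one has $\kappa(s)\leq2\kappa$. Taking conditional expectations of the integral below and using Lemma \ref{l1}(iii),
\[
\|(P(\theta)-P)u\|\leq\int_{\theta_0-\eta}^{\theta_0+\eta}\|P'(s)u\|\,ds=O_p(\eta\kappa)=o_p(1/\log\ell).
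\]
Since $\ip du=\ip d{P(\theta)u}$, it follows that
\begin{equation}\label{quad}
\|u-d\|^2=\|u\|^2-\|Pu\|^2+\|d-Pu\|^2+o_p(1).
\end{equation}

\medskip\noindent\underline{Estimated initial value.} The vector $d^\circ:=Pu-(\theta^\circ-\theta_0)G_{\theta^\circ}Pu$ solves $L_{\theta^\circ}d^\circ=(\theta^\circ-\theta_0)e$. It therefore equals $d(\theta^\circ,\fa)$ for some $\fa$, and $\theta^\circ\in\Theta$ w.p.a.1. Also $d^\circ-Pu=O_p(\kappa/\|k\|)=o_p(1)$. Apply \eqref{quad} to $\hat d$ and $d^\circ$, and then use \eqref{lin}:
\begin{equation}\label{exp1}
\hat d=Pu+o_p(1),\qquad\|k\|(\hat\theta-\theta^\circ)=o_p(1).
\end{equation}

\medskip\noindent\underline{Fixed initial value, $\theta_0>1/2$.} Now $\|\phi\|$ and $\|R\|$ are bounded, and $\tilde d=O_p(\sqrt{\log\ell})$ by \eqref{basic}. By \eqref{res} and Lemma \ref{l4}(ii),
\[
d(\theta,\tilde\fa)=\Delta\phi+(\theta-\theta_0)\big(Re-R\,d(\theta,\tilde\fa)\big),\qquad Re=k-k_1\phi=k+o_p(\|k\|).
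\]
This shows that $d(\theta^\circ,\tilde\fa)=O_p(1)$. By \eqref{quad},
\[
\|\tilde d-Pu\|^2\leq\|d(\theta^\circ,\tilde\fa)-Pu\|^2+o_p(1).
\]
So $\tilde d=O_p(1)$ and, by \eqref{lin}, $\tilde\theta-\theta_0=O_p(1/\|k\|)$. For $\theta\in\{\tilde\theta,\theta^\circ\}$ one therefore has
\[
d(\theta,\tilde\fa)-Pu=[\Delta\phi-(I-\Pi)u]+(\theta-\theta^\circ)k+o_p(1).
\]
The bracket is $O_p(1)$, orthogonal to $k$ and free of $\theta$. The last inequality thus yields
\begin{equation}\label{exp2}
\tilde d=Pu+\nu\phi+o_p(1)\ \text{ with a scalar }\nu=O_p(1),\qquad\|k\|(\tilde\theta-\theta^\circ)=o_p(1).
\end{equation}

In both cases the claim follows from (CLT) with $w=k/\|k\|$ and Lemmas \ref{l3} and \ref{l4}. \qed

\subsection{Proof of Proposition \ref{p3}}

\underline{Part a).} Since $L_0\hat\ba=\hat\theta(e-\hat d)$ and $L_0\ba=\theta_0e$, identity \eqref{parts} gives
\[
\ip{\hat\ba}{M\eps}=(\hat\theta/\theta_0)\ip{\ba}{M\eps}+\hat\theta\ip{\hat d}m .
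\]
Inserting $y=\delta_0\one+\beta_0\hat\ba-\beta_0\hat d+\eps$ into $\hat\beta$ then gives the exact formula
\[
\|M\hat\ba\|^2(\hat\beta-\beta_0)=\frac{\hat\theta}{\theta_0}\,\sigma_\eps A_nT_n+\ip{\hat d}{\hat\theta m-\beta_0M\hat\ba}.
\]
Here $\hat d=O_p(\sqrt{\log\ell})$, so $\|M\hat\ba\|/A_n\pto1$. By \eqref{key} and $m=O_p(\sqrt\ell)$,
\begin{equation}\label{gerr}
\hat\theta m-\beta_0M\hat\ba=g+O_p(\sqrt{\log\ell}).
\end{equation}
Hence
\begin{equation}\label{beta}
(1+o_p(1))A_n(\hat\beta-\beta_0)=\sigma_\eps T_n+\ip{\hat d}{g}/A_n+o_p(1).
\end{equation}

In a regular case, \eqref{exp1} and $g=O_p(A_n)$ give $\ip{\hat d}g/A_n=\ip{Pg/A_n}{u}+o_p(1)$. By Lemma \ref{l4} and (CLT), the conditional law of the last inner product tends to $\mathsf N(0,b\sigma_u^2)$. In the boundary case $b=0$, and Lemma \ref{l5} gives
\[
|\ip{\hat d}g|\leq\|\hat d\|\,\|P(\hat\theta)g\|=O_p(\ell^{1/3}\log\ell)=o_p(A_n).
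\]
Since $(A_n,T_n)$ is $\F_\infty$-measurable, Lemma \ref{l3} yields the limit of $\hat\beta$. For the intercept, use
\[
\hat\delta-\delta_0=\bar\eps-(\hat\beta-\beta_0)(\alpha_0+\bar x)-\hat\beta\ip{\one}{\hat d}/n
\]
and $|\bar x|\leq\|\bx\|/\sqrt n=O_p(r_n/\sqrt n)$. If $\beta_0<1$, then $c>0$ and $r_n\sqrt{\log\ell/n}\to0$.

\medskip\noindent\underline{Part b).} One has $\hat\eps-M\eps=-\beta_0M\hat d-(\hat\beta-\beta_0)M\hat\ba=O_p(\sqrt{\log\ell})$. So $\hat\sigma_\eps^2$ and $\hat\sigma_u^2$ are consistent, by \eqref{qf} below with $K=I/n$, applied to $\eps$ and to $u$.

Let $\hat m$ be the vector of running means of $\hat\eps$. Hardy's inequality gives $\|\hat m-m\|\leq2\|\hat\eps-M\eps\|$. Differentiating $L_\theta\ba(\theta,\fa)=\theta y$ shows that the range of $\hat P$ is $\{v:L_{\hat\theta}v\in\R\hat e\}$, where $\hat e:=e-\hat d$. By the normal equations and summation by parts, $0=\ip{\hat\ba}{\hat\eps}=-\hat\theta\ip{\hat e}{\hat m}$. For $v$ in the range of $\hat P$ it follows that
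\[
\ip v{\hat\eps}=-\ip{L_0v}{\hat m}=\hat\theta\ip v{\hat m}.
\]
Together with \eqref{gerr}, this gives
\[
\hat P(\hat\eps-\hat\beta M\hat\ba)=\hat P(\hat\theta\hat m-\hat\beta M\hat\ba)=\hat Pg+O_p(\sqrt{\log\ell}).
\]
It remains to show that $\|\hat Pg\|^2/A_n^2\pto b$. In the boundary case this is Lemma \ref{l5}. In a regular case $\kappa|\hat\theta-\theta_0|\pto0$, so Lemma \ref{l1} gives $\|P(\hat\theta)-P\|\pto0$ and $\|k(\hat\theta)\|/\|k\|\pto1$. The range of $\hat P$ is spanned by the orthogonal vectors $\phi(\hat\theta)$ and $k(\hat\theta)-\Pi_{\hat\theta}G_{\hat\theta}\hat d=k(\hat\theta)+o_p(\|k\|)$. Hence $\|\hat P-P\|\pto0$, and Lemma \ref{l4}(i) applies.

\medskip\noindent\underline{Fixed initial value.} For $\theta_0>1/2$ the proof is the same, with \eqref{exp2} in place of \eqref{exp1}. The additional term $\nu\ip\phi g/A_n$ in \eqref{beta} is $o_p(1)$ by Lemma \ref{l4}(ii). \qed

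\subsection{Proof of Proposition \ref{p4}}

\underline{Change of coordinates.} Let $\Theta\subset(1/2,\infty)$ now be a compact interval containing all gains that occur in $\mathcal G$. On $\Theta$, $\|R_\theta\|$ and $\|\phi(\theta)\|$ are bounded uniformly in $n$. Put $y^*:=y-\alpha_0\one=\beta_0\bx+\eps$ and $\mu:=\delta-(1-\beta)\alpha_0$. The criterion is $\|\eps-f\|^2$, where
\[
f:=\mu\one+\beta(\ba(\theta,\tilde\fa)-\alpha_0\one)-\beta_0\bx .
\]
From $L_\theta\one=\theta\one$, $L_\theta(\ba(\theta,\tilde\fa)-\alpha_0\one)=\theta y^*$ and $L_\theta\bx=\theta_0y^*+(\theta-\theta_0)\bx$, one obtains
\[
L_\theta f=[\one,\eps,y^*]\,\psi,\qquad\psi:=\big(\theta\mu,\ \theta-\theta_0,\ c-\theta(1-\beta)\big)^\Tr .
\]
The map $\gamma\mapsto\psi$ is a diffeomorphism of $\{\theta>0\}$ onto its image, and it sends $\gamma_0$ to $0$. Put
\[
D:=\mathrm{diag}(\sqrt n,\sqrt\ell,r_n),\qquad\zeta:=D\psi,\qquad Y(\theta):=R_\theta[\one,\eps,y^*]D^{-1}.
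\]
Then $f=Y(\theta)\zeta+f_1\phi(\theta)$. Here $f_1$ is continuous in $\gamma$ and free of $n$, and
\[
Y(\theta_0)=\big[(\one-\phi)/\theta_0,\ H_{\theta_0},\ (\bx-x_0\phi)/\theta_0\big]D^{-1}.
\]

\medskip\noindent\underline{The Gram matrix.} By Lemmas \ref{l2} and \ref{l3}, $\E\|Y(\theta_0)\|_F^2\leq C$. Let $J:=Y(\theta_0)^\Tr Y(\theta_0)$. In every case $J_{11}\to\theta_0^{-2}$, $J_{22}\pto\sigma_\eps^2/(2\theta_0-1)$ and $J_{12}\pto0$. If $c\geq1/2$, then also $J_{13}\pto0$. The remaining entries behave as follows.
\begin{itemize}
\item If $c>1/2$, the lower $2\times2$ block tends to $\sigma_\eps^2\Omega$, where $\Omega:=(1/(s+s'-1))_{s,s'\in\{\theta_0,c\}}$. This is nonsingular because $\theta_0\neq c$.
\item If $c=1/2$, then $J_{33}\dto A^2/\theta_0^2$, and $J_{23}\pto0$ by \eqref{x} and Lemma \ref{l2}(i),(iii).
\item If $c<1/2$, then $J_{23}\pto0$ by Lemmas \ref{l3} and \ref{l2}(i). The first and third columns converge in $L^2(0,1)$ to $1/\theta_0$ and $\xi r^{-c}/\theta_0$, which are linearly independent because $c\xi\neq0$.
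\end{itemize}
Thus $J^{-1}=O_p(1)$.

\medskip\noindent\underline{Uniformity in $\theta$.} By \eqref{res},
\[
Y(\theta_0)=(I+(\theta-\theta_0)R_{\theta_0})Y(\theta),\qquad Y(\theta)=(I-(\theta-\theta_0)R_\theta)Y(\theta_0).
\]
The first identity gives $\|Y(\theta)\zeta\|^2\geq\zeta^\Tr J\zeta/C$ on $\Theta$. The second gives $\E\|Y(\theta)\|_F^2\leq C$. Further, $Y'=-R_\theta Y$ and $\phi'=-R_\theta\phi$.

Put $q(\theta):=[Y(\theta),\phi(\theta)]^\Tr\eps$. Row $t$ of this matrix is $\F_{t-1}$-measurable, so $\E\|q(\theta)\|^2+\E\|q'(\theta)\|^2\leq C$. Consequently, uniformly on $\Theta$,
\[
\|q(\theta)-q(\theta_0)\|\leq|\theta-\theta_0|^{1/2}\Big(\int_\Theta\|q'\|^2\Big)^{1/2}=|\theta-\theta_0|^{1/2}O_p(1).
\]
At $\gamma_0$, the quantity $\|\eps-f\|^2-\|\eps\|^2$ is $O_p(1)$. On all of $\mathcal G$ it is at least $\zeta^\Tr J\zeta/C-(1+\|\zeta\|)O_p(1)$. Hence the minimiser satisfies $\check\zeta=O_p(1)$. This proves consistency and the last two rate statements.

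\medskip\noindent\underline{Limit law.} Each fixed row of $Y(\theta_0)$ tends to zero and $\{\Phi_t(\theta_0)\}$ is square summable, so $Y(\theta_0)^\Tr\phi=o_p(1)$. Therefore, uniformly for bounded $\zeta$, the criterion equals
\[
\zeta^\Tr J\zeta-2\zeta^\Tr Y(\theta_0)^\Tr\eps+o_p(1)
\]
plus a term free of $\zeta$. The minimiser of this quadratic corresponds to a point of $\mathcal G$ w.p.a.1. Hence $\check\zeta=J^{-1}Y(\theta_0)^\Tr\eps+o_p(1)$.

By Lemma \ref{l2}(iii), $(\check\zeta_2,\check\zeta_3)\dto\mathsf N(0,\Omega^{-1})$ if $c>1/2$, and $\check\zeta_2\dto\mathsf N(0,2\theta_0-1)$ if $c\leq1/2$. In the latter case $\sqrt\ell/r_n\to0$. So, with $\check c:=\check\theta(1-\check\beta)$, in all cases $\sqrt\ell(\check\theta-\theta_0,\check c-c)\dto(Z_1,Z_2)$. Finally,
\[
\check\beta-\beta_0=\frac{(1-\beta_0)(\check\theta-\theta_0)-(\check c-c)}{\check\theta},\qquad\check\delta-\delta_0=\check\mu-\alpha_0(\check\beta-\beta_0),
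\]
where $\check\mu=O_p(n^{-1/2})$. \qed

\section{Auxiliary Results}

In the first two lemmas, $s$, $s'$ and $\theta$ range over a compact interval containing $[0,\bar\theta]$.

\begin{lemma}\label{l1}
The following hold for every $n\geq3$ and every sample path, with $C$ depending on the interval only.
\begin{enumerate}
\item[(i)] $\|G_s\|\leq C\kappa(s)$ and $\|G_s\|_F^2\leq C\ell\kappa(s)$.
\item[(ii)] $\|\Pi_sG_sf\|\leq(1+C|s-\theta|\kappa(s))\|\Pi_\theta G_\theta f\|$ for all $f$. In particular, $A_n\leq C\|k(\theta)\|$.
\item[(iii)] $P(\cdot)$ is smooth and $\|P'(s)\|_F\leq C\kappa(s)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l2}\leavevmode
\begin{enumerate}
\item[(i)] $\E\|H_s\|^2\leq C\ell\kappa(s)$, and $\E\ip w{H_s}^2\leq C\kappa(s)^2$ for nonrandom unit vectors $w$. Also $m=H_1+O_p(1)$.
\item[(ii)] Fix $s,s'\neq1/2$. Then $\ell^{-1}\ip{H_s}{H_{s'}}\pto\sigma_\eps^2/|s+s'-1|$ if $s$ and $s'$ lie on the same side of $1/2$. Otherwise the limit is zero.
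\item[(iii)] For fixed $s>1/2$, $\ip{H_{1/2}}{H_s}=O_p(\ell)$. For finitely many $s>1/2$, the variables $\ell^{-1/2}\ip{H_s}\eps$ are jointly asymptotically centred normal with covariances $\sigma_\eps^4/(s+s'-1)$.
\item[(iv)] If $s=1/2+\ell^{-1/3}$, then $\|\Pi_sH_s\|^{-1}=O_p(\ell^{-2/3})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3}
$\E\|\bx\|^2\leq Cr_n^2$, and $(A_n/r_n,T_n)\dto(A,T)$ with $A>0$ a.s. If $c\geq1/2$, then $\sqrt n\,\bar x=o_p(r_n)$. If $c<1/2$, then a.s.\ $N_t\to N_\infty\neq0$, $\|\bx-N_\infty\phi(c)\|=o(r_n)$, and $\bx/r_n\to\xi r^{-c}$ in $L^2(0,1)$.
\end{lemma}

\begin{lemma}\label{l4}
In every regular case:
\begin{enumerate}
\item[(i)] $\kappa\log^2\ell=o_p(\|k\|)$, $A_n^2/\|k\|^2\pto\omega$ and $\|Pg\|^2/A_n^2\pto b$.
\item[(ii)] $\max_t|k_t|=o_p(\|k\|)$ and $\max_t|(Pg)_t|=o_p(A_n)$. If $\theta_0>1/2$, then $\ip\phi g=o_p(A_n)$.
\end{enumerate}
\end{lemma}

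\begin{lemma}\label{l5}
In the boundary case, $\hat\theta-\theta_0=O_p(\ell^{-2/3}\sqrt{\log\ell})$ and $\|P(\hat\theta)g\|+\|\hat Pg\|=O_p(\ell^{1/3}\sqrt{\log\ell})$.
\end{lemma}

\section{Proof of Auxiliary Results}

Two consequences of Assumption \ref{aB}(a) are used. Both come from splitting a martingale difference sequence, by truncation and recentring, into a bounded one and a small one.

First, the family $\{(\sum w_t\eps_t)^2:w\text{ nonrandom},\ \sum w_t^2\leq1\}$ is uniformly integrable. Indeed, the bounded part of the sum has bounded fourth moment by Azuma's inequality, and the remainder is uniformly small in $L^2$.

Second, for each $\eta>0$ there is $C_\eta$ such that, for every nonrandom matrix $K$,
\begin{equation}\label{qf}
\E|\eps^\Tr K\eps-\sigma_\eps^2\,\mathrm{tr}K|\leq C_\eta\|K\|_F+\eta\sum_j|K_{jj}| .
\end{equation}
The off-diagonal part is a martingale with second moment $\sigma_\eps^4\sum_{i<j}(K_{ij}+K_{ji})^2$. For the diagonal part, split $\eps_j^2-\sigma_\eps^2$ into a bounded martingale difference and one of $L^1$ norm at most $\eta$.

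\subsection{Proof of Lemma \ref{l1}}

\underline{(i).} With $h:=|s-1/2|$, both definitions of $G_s$ give
\[
|(G_s)_{tj}|\leq C(tj)^{-1/2}p_{tj}^h,\qquad p_{tj}:=\min\{t/j,j/t\}.
\]
Moreover $\sum_jp_{tj}^h/j\leq\min\{1+\ell,1+2/h\}\leq C\kappa(s)$. The majorant is symmetric, so Schur's test with weights $j^{-1/2}$ bounds the operator norm. Summing squares bounds the Frobenius norm.

\noindent\underline{(ii).} Apply \eqref{res} to $v=\Pi_\theta G_\theta f$ and use (i). Then take $s=0$ and $f=e$.

\noindent\underline{(iii).} The vectors $\phi(s)\neq0$ and $k(s)=\Pi_sR_se$ are smooth in $s$. Since $L_sk(s)=e$, the latter vanishes either for all $s$ or for none. So $P(\cdot)$ is smooth. By \eqref{res}, $\|(I-P(s))P(\theta)\|\leq C|s-\theta|\kappa(s)$. Since
\[
P(\theta)-P(s)=(I-P(s))P(\theta)-P(s)(I-P(\theta)),
\]
it follows that $\|P'(s)\|\leq C\kappa(s)$. As a limit of matrices of rank at most four, $P'(s)$ has rank at most four. \qed

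\subsection{Proof of Lemma \ref{l2}}

\underline{(i).} The moment bounds follow from $\E\eps\eps^\Tr=\sigma_\eps^2I$ and Lemma \ref{l1}(i). Let $\bar\eps_t$ be the mean of $\eps_1,\dots,\eps_t$, with $\bar\eps_0:=0$. Then $(H_1)_t=\bar\eps_{t-1}$, so $m_t-(H_1)_t=(\eps_t-\bar\eps_{t-1})/t-\bar\eps_n$. This vector has bounded expected squared norm.

\noindent\underline{(ii).} For $K=G_s^\Tr G_{s'}$ one has $\|K\|_F\leq\|G_s\|\|G_{s'}\|_F=O(\sqrt\ell)$ and $\sum|K_{jj}|\leq\|G_s\|_F\|G_{s'}\|_F=O(\ell)$. By \eqref{qf} it suffices to compute the trace. If $s,s'>1/2$, then $t\sum_j(G_s)_{tj}(G_{s'})_{tj}\to1/(s+s'-1)$ as $t\to\infty$, by \eqref{R}. If $s,s'<1/2$, then $j\sum_t(G_s)_{tj}(G_{s'})_{tj}\to1/(1-s-s')$ as $j\to\infty$ with $j<n$. In the remaining case the two matrices have disjoint supports.

\noindent\underline{(iii).} For $K=G_{1/2}^\Tr G_s$ one has $\|K\|_F=O(\ell)$ and $|K_{jj}|\leq Cj^{s-3/2}\sum_{t>j}t^{-s-1/2}\leq C/j$. So \eqref{qf} gives the first claim.

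For the second, let $w$ be a fixed linear combination of the $H_s$. It is predictable, and the conditional variances of $\ell^{-1/2}\sum w_t\eps_t$ converge by (ii). The variables $tw_t^2$ are uniformly integrable. So are $X_t:=tw_t^2\eps_t^2$, because $X_t\leq q\eps_t^2$ on $\{tw_t^2\leq q\}$ and $\E[X_t;tw_t^2>q]=\sigma_\eps^2\E[tw_t^2;tw_t^2>q]$. Hence the Lindeberg sum $\ell^{-1}\sum t^{-1}\E[X_t;X_t>\eta t\ell]$ tends to zero for each $\eta>0$.

\noindent\underline{(iv).} Put $h=\ell^{-1/3}$. For large $n$ and $t\geq\sqrt n$, row $t$ of $G_s$ has squared norm at least
\[
C^{-1}t^{-1-2h}\sum_{j<t}j^{2h-1}\geq\frac{1-t^{-2h}}{2Cht}\geq\frac1{4Cht}.
\]
So $\|G_s\|_F^2\geq\ell^{4/3}/C'$, whereas $\|G_s\|=O(\ell^{1/3})$. By \eqref{qf}, $\|H_s\|^2/\|G_s\|_F^2\pto\sigma_\eps^2$. By (i), $(I-\Pi_s)H_s=O_p(\ell^{1/3})$. \qed

\subsection{Proof of Lemma \ref{l3}}

For $c>0$ with $c\neq1/2$, this is essentially the known-gain theory of Christopeit and Massmann (2018). A proof under Assumption \ref{aB} is included for completeness. The moment bound follows from \eqref{x}.

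\medskip\noindent\underline{Case $c>1/2$.} By \eqref{x} and Lemma \ref{l2}(i), $\sqrt n\,\bar x=O_p(1)$, $M\bx=\theta_0H_c+O_p(1)$ and $\ip{M\bx}\eps=\theta_0\ip{H_c}\eps+O_p(1)$. Apply Lemma \ref{l2}(ii),(iii).

\medskip\noindent\underline{Case $c=1/2$.} Here $\Phi_t:=\Phi_t(1/2)\sim(\pi t)^{-1/2}$. The functional limit theorem gives
\[
W_n(r):=N_{\lfloor n^r\rfloor}/(\theta_0\sigma_\eps\sqrt{\pi\ell})\Rightarrow W(r).
\]
Substituting $t=n^r$ shows that $\ell^{-2}\|\bx\|^2=\theta_0^2\sigma_\eps^2\int_0^1W_n^2+o_p(1)$. Next,
\[
\ip\bx\eps=\frac1{\theta_0}\sum_tt\Phi_t\Phi_{t-1}N_{t-1}(N_t-N_{t-1})=\frac{N_n^2-\sum_t(N_t-N_{t-1})^2}{2\pi\theta_0}+o_p(\ell),
\]
because replacing $t\Phi_t\Phi_{t-1}$ by its limit $1/\pi$ causes a martingale error of variance $o(\ell^2)$. By \eqref{qf}, the right side is $\theta_0\sigma_\eps^2\ell(W_n(1)^2-1)/2+o_p(\ell)$. Finally, \eqref{x} gives $\sqrt n\,\bar x=O_p(\sqrt\ell)$, so demeaning is negligible.

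\medskip\noindent\underline{Case $c<1/2$.} The martingale $N_t$ is bounded in $L^2$, and $\xi=N_\infty/\Gamma(1-c)$. The two statements on $\bx$ follow, and so does $A_n/r_n\to A$ a.s., by \eqref{muntz}.

That $N_\infty\neq0$ is a result of the type in Lai and Wei (1983). For a direct proof, let $s_j^2:=\E(N_\infty-N_j)^2$, $X_j:=(N_\infty-N_j)/s_j$ and $\tau_j:=-N_j/s_j$. Then $\E[X_j|\F_j]=0$, $\E[X_j^2|\F_j]=1$, and $\{X_j^2\}$ is uniformly integrable. Put $B:=\{N_\infty=0\}$ and $B_j:=\{\Pr(B|\F_j)>1/2\}$. By L\'evy's zero--one law, $\Pr(B\triangle B_j)\to0$. Since $X_j=\tau_j$ on $B$, one has $\tau_j^2\leq2$ on $B_j$. Therefore
\[
\Pr(B_j)\leq\E[(X_j-\tau_j)^2;B_j]\leq\E[2X_j^2+4;B_j\setminus B]\to0,
\]
so $\Pr(B)=0$.

For fixed $j$, the sum $\sum_{j<t\leq n}\Phi_{t-1}(c)(N_{t-1}-N_j)\eps_t$ has variance at most $Cs_j^2r_n^2$. Letting first $n$ and then $j$ tend to infinity gives $\ip\bx\eps=N_\infty\ip{\phi(c)}\eps+o_p(r_n)$. The same holds after demeaning, since $\|\bx-N_\infty\phi(c)\|=o(r_n)$. Thus
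\[
T_n=\mathrm{sign}(\xi)\frac{\ip{M\phi(c)}\eps}{\sigma_\eps\|M\phi(c)\|}+o_p(1).
\]
The weights in the ratio are nonrandom with vanishing maximum. So the ratio is asymptotically standard normal and independent of $\xi$. \qed

\subsection{Proof of Lemma \ref{l4}}

\underline{Part (i).} Unless $\theta_0=c=1/2$, the first claim follows from $A_n\leq C\|k\|$ and Lemma \ref{l3}. Four cases are distinguished.

\medskip\noindent\emph{Case 1: $c>1/2$.} For fixed $s\notin\{1/2,c\}$, formulas \eqref{x}, \eqref{k} and Lemma \ref{l2}(i) give
\begin{equation}\label{kg}
(s-c)k(s)=sH_s-cH_c+O_p(1),\qquad g=\theta_0(H_1-\beta_0H_c)+O_p(1).
\end{equation}
With $s_*:=\max\{s,1-s\}$, Lemma \ref{l2}(ii) and simplification yield
\begin{align*}
\frac{\|k(s)\|^2}{\sigma_\eps^2\ell}&\pto\frac{2s_*c-s_*-c+1}{(2s_*-1)(2c-1)(s_*+c-1)},\\
\frac{\ip{k(s)}g}{\sigma_\eps^2\ell}&\pto\frac{\theta_0}{(2c-1)(s_*+c-1)}\times\begin{cases}\beta_0(1-c),&s>1/2,\\c(2-\beta_0)-1,&s<1/2.\end{cases}
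\end{align*}
These limits are continuous at $s=c$. They extend to that point because \eqref{res} and \eqref{kg} give $\|k(c)-k(s)\|\leq C|s-c|\,\|k(s)\|+O_p(1)$. Now take $s=\theta_0$. By Lemma \ref{l2}(i), $\|Pg\|^2=\ip kg^2/\|k\|^2+O_p(1)$. Since $A_n^2/\ell\pto\theta_0^2\sigma_\eps^2/(2c-1)$, the stated $\omega$ and $b$ follow.

\medskip In the remaining cases $c\leq1/2$, so $g=-\beta_0M\bx+o_p(r_n)$. If $\beta_0=0$, the claim on $b$ follows at once. If $\beta_0\neq0$, then $H_{\theta_0}=o_p(r_n)$, and \eqref{k} gives $(I-P)\bx=o_p(r_n)$. Hence
\begin{equation}\label{low}
k=\frac{1-\beta_0}{c-\theta_0}\,\Pi\bx+o_p(r_n),\qquad
\frac{\|Pg\|^2}{A_n^2}=\beta_0^2\Big(1-\frac{\bar x^2\|(I-P)\one\|^2}{A_n^2}\Big)+o_p(1).
\end{equation}

\medskip\noindent\emph{Case 2: $c=1/2\neq\theta_0$.} From $\E|x_{t-1}|\leq C\sqrt{\ell/t}$ one gets $\ip\bx\phi/\|\phi\|=O_p(\sqrt\ell)$. So $\|\Pi\bx\|/A_n\pto1$. Also $n\bar x^2/A_n^2\pto0$. Now use \eqref{low}.

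\medskip\noindent\emph{Case 3: $c=\theta_0=1/2$.} Here $k=-\Pi G\bx+O_p(\ell)$ and $(G\bx)_t=\Phi_{t-1}(c)\sum_{j<t}N_{j-1}/(j-c)$. The convergence $W_n\Rightarrow W$ and the continuous mapping theorem give
\[
\ell^{-4}\|k\|^2\dto\theta_0^2\sigma_\eps^2\min_{q\in\R}\int_0^1\Big(\int_0^rW-q\Big)^2dr,
\]
which is positive a.s. Since $\kappa=\ell$ and $A_n=O_p(\ell)$, the first two claims follow, with $\omega=0$.

\medskip\noindent\emph{Case 4: $c<1/2$.} By Lemma \ref{l3}, $A_n/\|\bx\|\to|c|/(1-c)$ and $n\bar x^2/A_n^2\to(1-2c)/c^2$. In $L^2(0,1)$, $\phi/\|\phi\|$ tends to $\sqrt{1-2\theta_0}\,r^{-\theta_0}$ if $\theta_0<1/2$. If $\theta_0\geq1/2$ it tends weakly to zero, since its mass concentrates at $r=0$.

If $\beta_0\neq0$, then \eqref{low} and \eqref{muntz} give
\[
\frac{\|k\|}{\|\bx\|}\pto\frac{|1-\beta_0|}{\theta_*-c},\qquad\frac{\|(I-P)\one\|}{\sqrt n}\pto\frac{|c|}{1-c}\cdot\frac{\theta_0}{\theta_*}.
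\]
The second limit is the distance from $1$ to the span of $r^{-c}$, together with $r^{-\theta_0}$ when $\theta_0<1/2$. This yields $\omega$ and $b$.

If $\beta_0=0$, then $k=-\Pi G\bx+o_p(r_n)$ and $(G\bx)_t=-\Phi_{t-1}(c)\sum_{t\leq j<n}N_{j-1}/(j-c)$. By dominated convergence, $G\bx/r_n\to\xi r^{-c}\log r$ in $L^2(0,1)$. The squared distance from $r^{-c}\log r$ to the span of $r^{-c}$ is $(1-2c)^{-3}$. So $\|k\|/\|\bx\|\pto1/(1-2c)=1/(\theta_*-c)$, as before.

\medskip\noindent\underline{Part (ii).} For each fixed $t$, $k_t=k_1\Phi_{t-1}(\theta_0)+O_p(1)$, while $\|k\|\pto\infty$. Fix $j$. If $\theta_0\leq1/2$, use
\[
|k_1|\Big(\sum_{t<j}\Phi_t(\theta_0)^2\Big)^{1/2}\leq\|k\|+O_p(1),
\]
where the sum diverges with $j$. If $\theta_0>1/2$, then $\ip k\phi=0$ gives
\[
|k_1|\leq O_p(1)+\|k\|\Big(\sum_{t\geq j}\Phi_t(\theta_0)^2\Big)^{1/2},
\]
where the sum vanishes as $j\to\infty$. In both cases $k_t=o_p(\|k\|)$ for each fixed $t$, and hence $\sum k_t^2/t^2=o_p(\|k\|^2)$. In the same way $\sum x_{t-1}^2/t^2=o_p(r_n^2)$, so $\sum e_t^2/t^2=o_p(\|k\|^2)$. Since $k_{t+1}-k_t=(e_t-\theta_0k_t)/t$,
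\[
\max_tk_t^2\leq\frac{\|k\|^2}n+2\|k\|\Big(\sum_t(k_{t+1}-k_t)^2\Big)^{1/2}=o_p(\|k\|^2).
\]

Finally, $Pg=\ip kg\,k/\|k\|^2+\ip\phi g\,\phi/\|\phi\|^2$ and $g=O_p(A_n)$. The first term has maximal entry $o_p(A_n)$ by the last display. If $\theta_0\leq1/2$, so does the second, as $\max_t|\phi_t|/\|\phi\|\to0$. If $\theta_0>1/2$, then $\ip\phi g=o_p(A_n)$, because each fixed entry of $g$ is $o_p(A_n)$ and $\{\Phi_t(\theta_0)\}$ is square summable. \qed

\subsection{Proof of Lemma \ref{l5}}

Put $h:=\ell^{-1/3}$ and $s:=1/2+h$. Let $f$ be either $e$ or $e-\hat d$, and write $k_f(\theta):=\Pi_\theta G_\theta f$. Use \eqref{k}, Lemma \ref{l2}(iv), $\bx=O_p(\sqrt\ell)$ and $G_s\hat d=O_p(\ell^{1/3}\sqrt{\log\ell})$ to obtain $\|k_f(s)\|^{-1}=O_p(\ell^{-2/3})$.

By Proposition \ref{p1}a), $|\hat\theta-s|\leq2h$ w.p.a.1. As $\kappa(s)\leq1/h$, Lemma \ref{l1}(ii) gives
\[
\|k_f(\hat\theta)\|^{-1}=O_p(\ell^{-2/3}).
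\]
With $f=e$, the first claim follows from \eqref{d} and \eqref{basic}.

Let $v$ be a unit vector in the range of $P(\hat\theta)$ or of $\hat P$. Then $L_{\hat\theta}v=qf$ for the corresponding $f$ and a scalar $q$ with $|q|\leq\|k_f(\hat\theta)\|^{-1}$. The expansion of $g$ in \eqref{kg} is valid here too, so it suffices to bound $\ip vH$ for $H\in\{H_1,H_c\}$. Recall that $\Pi$, $G$ and $k$ refer to $\theta_0=1/2$. By \eqref{res},
\[
\ip vH=\ip v{(I-\Pi)H}+q\ip{k_f(1/2)}H-(\hat\theta-\tfrac12)\ip v{G^\Tr\Pi H}.
\]
Here $(I-\Pi)H=O_p(1)$ by Lemma \ref{l2}(i), and $\E\|G^\Tr\Pi H\|^2\leq C\|G\|_F^2\leq C\ell^2$. By \eqref{k} and Lemma \ref{l2}(i),(iii),
\[
(\tfrac12-c)\ip kH=\tfrac12\ip{H_{1/2}}H-\tfrac12\ip{H_{1/2}}{(I-\Pi)H}-(1-\beta_0)\ip{\Pi\bx}H=O_p(\ell).
\]
Replacing $e$ by $e-\hat d$ changes $\ip kH$ by $-\ip{\hat d}{G^\Tr\Pi H}=O_p(\ell\sqrt{\log\ell})$. Hence $\ip vH=O_p(\ell^{1/3}\sqrt{\log\ell})$, uniformly in $v$. \qed

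\end{document}
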